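\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assn}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\lazo}{\textsc{Lazo}}
\newcommand{\loco}{\textsc{Loco}}

\title{\lazo: Distributing Convex Regression across Features\\ with $\Ot(n+d^2)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The columns of an $n\times p$ design matrix are divided among $K$ workers, who want to fit a ridge-penalized linear model. We show that for every convex Lipschitz loss they can reach accuracy $\varepsilon$ with $\Ot(n+d^2)$ bits of communication each. Here $d$ is an effective dimension which never exceeds the rank. The hidden factor is polylogarithmic in $n$, $K$, the accuracy and the conditioning, and does not involve $p$. Hinge, quantile and logistic losses thus attain the bound known for the squared loss, and so do linear programs with $n$ constraints and $d$ variables. The protocol, \lazo, combines a randomized cutting-plane method with lazy tracking of the fitted values. Its cost is optimal up to logarithmic factors when $d\le\sqrt n$. In contrast, one-round protocols need $\Omega(nd)$ bits.
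\end{abstract}

\section{Introduction}

Large regression problems are often stored by feature: each machine holds some of the measurements on all $n$ observations. No machine can then compute a single fitted value on its own. Heinze, McWilliams, Meinshausen and Krummenacher \cite{loco} proposed \loco{} for ridge regression in this setting. Every worker receives a random projection of the other workers' features and solves a local problem. The projection has $n$ rows, and their guarantee requires its width to exceed the rank $d$ of the design. Their paper closes by asking whether other estimation problems can be treated in a similar way, and how much communication is really necessary.

For the squared loss, interaction reduces the cost from $nd$ to $\Ot(n+d^2)$. The workers form one sketched $d\times d$ Hessian and use it to precondition a logarithmic number of gradient steps \cite{rt,pw}. Each step exchanges the $n$ fitted values.

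This argument fails for support vector machines, quantile regression and weakly penalized logistic regression. Their curvature comes from the observations near a margin, and that set changes as the coefficients move. The standard methods which are insensitive to conditioning take polynomially many steps. Each step appears to need new fitted values, a new Hessian, or both.

We show that, up to logarithmic factors, the bound for the squared loss holds for all convex Lipschitz losses. Our protocol \lazo{} ({\sc laz}y {\sc o}ptimization) keeps a current point, rough copies of its fitted values, and a probability density describing where the minimizer may lie. A few random projections test the direction from the current point to the mean of this density. If the direction lowers the objective quickly compared with how much it disturbs the fitted values, we move along it. The decrease in the objective then pays for updating the copies, and all moves together cost $\Ot(n)$. Otherwise the failed test is evidence against the mean, and $O(d)$ numbers suffice to update the density. Only $\Ot(d)$ such updates are needed.

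\paragraph{Outline and Contribution.}
We review earlier work in \S\ref{sec:related} and fix the model in \S\ref{sec:setting}. The protocol is given in \S\ref{sec:algo}. In \S\ref{sec:analysis} we state the $\Ot(n+d^2)$ bound, first for the ridge penalty with any number of features and then for general convex penalties and arbitrarily shared matrices. We also give two lower bounds. No sparsity, independence or statistical model is assumed, and the partition of the features is arbitrary. Complete proofs are in the Supplementary Information.

\section{Related work}\label{sec:related}

\paragraph{Feature-distributed methods.}
Dual-\loco{} \cite{dualloco} extends \loco{} to smooth convex losses, again with an $n$-row projection wider than the rank. Distributed coordinate descent \cite{hydra} and CoCoA \cite{cocoa} exchange an $n$-vector in every round, and their bounds on the number of rounds are polynomial in the condition number. The recent preprint \cite{fd} studies the communication needed to reach statistical accuracy in sparse linear models. We ask instead for the empirical minimizer on arbitrary data.

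\paragraph{Bit complexity of optimization.}
Vempala, Wang and Woodruff \cite{vww} and Ghadiri et al.\ \cite{ghadiri} treat regression and linear programming when the \emph{rows} are divided. Each worker then knows its own fitted values, so the difficulty addressed here does not arise. The closest work in our model is by Li, Lin and Woodruff \cite{llw}, who allow the matrix to be any sum of local matrices. For least squares with relative error $\varepsilon$ they obtain $\widetilde\Theta(d^2+d/\varepsilon)$ bits per worker. Their bounds for other $\ell_p$ losses are also polynomial in $1/\varepsilon$. We know of no earlier $\Ot(n+d^2)$ bound at high accuracy for the absolute loss, the hinge loss or linear programming with divided columns.

\paragraph{Interior-point and cutting-plane methods.}
The method of Lee and Sidford \cite{ls} solves linear programs in $\Ot(\sqrt d)$ steps. Exchanging fitted values and a Hessian at each step would cost $\Ot(n\sqrt d+d^{2.5})$. The centre-of-gravity method \cite{levin,newman} needs $\Ot(d)$ gradients, which would cost $\Ot(nd)$. We borrow from both families. Lazy updates are central to the fast interior-point methods of \cite{cls,lsz}, and van den Brand et al.\ \cite{blss} use sketches to locate the coordinates that need updating. Dong et al.\ \cite{dong} combine the two families to save subgradient evaluations. Searching between a current point and a cutting-plane query is the ``in-out'' device of \cite{inout}. Reweighting a density after an unreliable answer goes back to Horstein \cite{horstein}. Our smoothing is a one-dimensional form of the entropic barrier \cite{be}. What is new is the $\ell_1$ test that links these parts, and the cut used when it fails. Together they remove the need to maintain a Hessian.

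\paragraph{Random projections.}
We use Indyk's Cauchy projections \cite{indyk}, the hashing sketch of Cormode and Muthukrishnan \cite{cm}, and a random threshold as in precision sampling \cite{ako}. The passage from rank to effective dimension follows the idea of Nystr\"om preconditioning \cite{ftu}.

\section{Problem Setting and Notation}\label{sec:setting}

Let $X=[X_1,\dots,X_K]\in\R^{n\times p}$, where worker $k$ holds $X_k$. The task is to minimize
\begin{equation}\label{eq:main}
L(\beta)=\frac1n\sum_{i=1}^n\ell_i\big((X\beta)_i\big)+\lambda\nrm\beta^2 .
\end{equation}
As in \cite{loco}, all workers know the responses, which we absorb into the losses $\ell_i$. Worker $k$ must output the coefficients $\widehat\beta_k$ of its own features. Unmarked norms are Euclidean or spectral. The letter $C$ denotes a sufficiently large absolute constant.

\paragraph{Communication.}
In one \emph{round}, each worker sends a list of fixed-point numbers to a coordinator and receives the entrywise sum of the lists. We count the bits sent and received by each worker. The workers share a source of randomness, and local computation is unrestricted. A known number $M\ge10$ will bound the parameters of the problem, and $\Ot$ hides a fixed power of $\log M$.

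\paragraph{The reduced problem.}
We will reduce \eqref{eq:main} to a few problems of the following form. Worker $k$ holds $A_k\in\R^{n\times d}$, and $A=\sum_kA_k$ has rows $a_i^\top$. A convex function $\psi:\R^d\to\R$ is known to all. With $B$ the unit ball of $\R^d$, the task is
\begin{equation}\label{eq:red}
\min_{x\in B}F(x),\qquad F(x)=\sum_{i=1}^n\ell_i(a_i^\top x)+\psi(x).
\end{equation}
A \emph{measurement} is a number $u^\top Av$, where $u$ and $v$ are known to all and have entries of size at most $M^{O(1)}$. Each worker sends $u^\top A_kv$, rounded. This gives the measurement to within $\xi=M^{-O(1)}$ at a cost of $O(\log M)$ bits.

\paragraph{Random projections for the $\ell_1$ norm.}
A \emph{truncated Cauchy vector} $u\in\R^n$ is obtained by drawing independent standard Cauchy entries, and replacing the whole vector by $0$ if some entry exceeds $10n$ in absolute value. Suppose that linear functions of $y\in\R^n$ can be measured. The median of $O(\log M)$ copies of $|u^\top y|$ estimates $\nrm y_1$ within a factor of two. Given a bound $N\ge\nrm y_1$, the routine $\textsc{Heavy}(y,N,b)$ uses $\Ot(1+N/b)$ measurements to find a small set containing every $i$ with $|y_i|\ge b$. Lemma \ref{lem:sketch} gives the precise statements.

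\paragraph{Smoothing.}
For $\theta>0$ and $|z|<3M$ define
\begin{equation}\label{eq:phi}
\phi_i(z)=\sup_{a\in\R}\Big\{az-\log\int_{-3M}^{3M}e^{aw-\theta\ell_i(w)}\,dw\Big\},\qquad r_i(z)=\phi_i''(z)^{-1/2},
\end{equation}
and let $f(x)=\sum_i\phi_i(a_i^\top x)+\theta\psi(x)$. The function $\phi_i$ is within $O(\log M)$ of $\theta\ell_i$. The length $r_i(z)$ is the scale on which the $i$th fitted value must be known.

\section{Algorithm}\label{sec:algo}

Algorithm \ref{alg} solves the reduced problem. All workers keep the same state: a point $x\in B$, a log-concave density $\pi$ on $B$, and a stored value $\bar z_i$ for each row. To \emph{refresh} row $i$ is to measure $a_i^\top x$ and store it as $\bar z_i$. Put $\alpha_i=\phi_i'(\bar z_i)$, $r_i=r_i(\bar z_i)$ and $R=\mathrm{diag}(r_i)$. For $v\in B$ let
\begin{equation}\label{eq:gamma}
\Gamma(v)=\alpha^\top A(x-v)+\theta\big(\psi(x)-\psi(v)\big),\qquad y(v)=R^{-1}A(v-x).
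\end{equation}
Thus $\Gamma(v)$ is the predicted gain from moving to $v$, and $y(v)$ is the rescaled change in the fitted values.

\begin{algorithm}[ht]
\caption{\lazo{} for the reduced problem}\label{alg}
\begin{algorithmic}[1]
\STATE $x\leftarrow0$.
\FOR{each \emph{phase} $\theta=M^{-3},2M^{-3},4M^{-3},\dots$, up to the first value $\ge M^4$}
\STATE Refresh all rows. Let $\pi$ be uniform on $B$.
\WHILE{fewer than $T$ cuts have been made in this phase}
\STATE \textbf{Test.} Let $\mu$ be the mean of $\pi$. Obtain $\gamma\approx\Gamma(\mu)$ and $\widehat N\approx\nrm{y(\mu)}_1$.
\IF{$\gamma>n/4$ and $\widehat N\le\kappa\gamma/3$}
\STATE \textbf{Move} $x$ towards $\mu$ and refresh a random set of rows.
\ELSE
\STATE \textbf{Cut}: reweight $\pi$.
\ENDIF
\ENDWHILE
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\paragraph{Input.}
By adding zero rows we may assume $n\ge4$. The parameters are
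\[
\kappa_0=2+2\log(10n),\quad \kappa=10^4\kappa_0,\quad \delta=\frac1{100\kappa},\quad \omega=\frac{C\log M}{\delta},\quad T=\lceil Cd\log^2M\rceil .
\]

\paragraph{Step 5.}
One measurement gives $\gamma$. The number $\widehat N$ is the median of $O(\log M)$ measured values $|u^\top y(\mu)|$. Every random projection in the protocol is drawn afresh.

\paragraph{Step 7.}
Write $h=\mu-x$ and $y=y(\mu)$. The error in the predicted slope along the segment is
\[
D(\tau)=\sum_{i=1}^n\big(\phi_i'(a_i^\top x+\tau a_i^\top h)-\alpha_i\big)\,a_i^\top h,\qquad 0\le\tau\le1 .
\]
We move until this error has used up about half of $\gamma$. Let $t_0$ be the largest power of $1/2$ with $t_0\kappa\gamma<\delta$. For $t=t_0,2t_0,\dots,1$ compute $I_t=\textsc{Heavy}(y,\kappa\gamma,\delta/t)$, and measure $a_i^\top x$ and $a_i^\top h$ for $i\in I_t$. Let $D_t$ be the sum defining $D$, restricted to $I_t$ and evaluated with these measurements. Stop as soon as $D_t(t)\ge\gamma/2$ or $t=1$. Let $\tau$ be the smallest number in $[t/2,t]$ with $D_t(\tau)\ge\gamma/2$, or $\tau=1$ if there is none. Replace $x$ by $x+\tau h$.

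Then draw $V$ uniformly from $(0,1)$ and refresh the rows in $\textsc{Heavy}(y,\kappa\gamma,V/(\omega\tau))$. Here $y$ is still the vector from before the move.

\paragraph{Step 9.}
Draw a truncated Cauchy vector $u$, and measure the $2d$ entries of $A^\top\alpha$ and $A^\top R^{-1}u$. From these measurements and a subgradient $\psi'(\mu)$, form the affine functions
\[
g(v)=\gamma-\frac n4-\big(A^\top\alpha+\theta\psi'(\mu)\big)^\top(v-\mu),\qquad Y(v)=u^\top R^{-1}A(v-x).
\]
Let $s$ be the standard deviation of $g$ under $\pi$, and let $\bar s=s+\max\{g(\mu),0\}$. Multiply $\pi$ by the log-concave function
\begin{equation}\label{eq:cut}
q(v)=\mathbf 1\{g(v)\ge0\}\,\exp\Big(\frac{g(v)-|Y(v)|/\kappa_0}{100\,\bar s}\Big)
\end{equation}
and renormalize. If $\bar s=0$ or $\int q\,d\pi=0$, end the phase. Points with large $|Y|$ are only downweighted, because a Cauchy projection often overestimates the norm.

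\paragraph{From the reduced problem to the coefficients.}
To solve \eqref{eq:main}, the workers draw $\Omega\in\R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries, where $m=O(d)$. Let $Q=X^\top\Omega$. Worker $k$ knows the block $Q_k=X_k^\top\Omega$ and the projection $X_kQ_k$ of its own features. Starting from $\beta=0$, they repeat two steps $O(\log M)$ times:
\begin{enumerate}
\item[(i)] approximately minimize $L$ over $\beta+\mathrm{range}(Q)$ by Algorithm \ref{alg}, with $A_k\propto X_kQ_k$;
\item[(ii)] take one gradient step on $L$, after smoothing the losses if necessary.
\end{enumerate}
The $n\times m$ matrices $X_kQ_k$ play the role of \loco's random features, but they are never transmitted.

\paragraph{Computational and communication costs.}
There are $\Ot(d)$ cuts, each using $2d$ measurements. A move uses $\Ot(1+\tau\gamma)$ measurements on average and lowers $f$ by at least $0.4\tau\gamma$, while $f$ can fall by only $\Ot(n)$ in a phase. The main local task is to compute means and variances of an explicit log-concave density in $O(d)$ dimensions. We treat this computation as exact.

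\section{Analysis}\label{sec:analysis}

\begin{assn}\label{assn}
The accuracy is $\varepsilon\in(0,1]$, and the following hold.
\begin{enumerate}
\item[(A1)] Each $\ell_i$ is convex and $1$-Lipschitz. Either $H=1/\varepsilon$, or $H\in[1,1/\varepsilon]$ and each $\ell_i$ has an $H$-Lipschitz derivative.
\item[(A2)] The workers know an integer $1\le d\le n$ such that the singular values $\sigma_j$ of $X$ satisfy
\[
\sum_j\frac{\sigma_j^2}{\sigma_j^2+n\lambda/H}\le d .
\]
\item[(A3)] The workers know $M\ge\max\{10,n,K,\nrm X,\lambda,1/\lambda,1/\varepsilon\}$.
\end{enumerate}
\end{assn}

The inequality in (A2) always holds with $d=\mathrm{rank}(X)$. For the logistic and Huber losses we can take $H=1$. The sum is then the usual degrees of freedom of ridge regression and does not depend on $\varepsilon$. Other Lipschitz constants are handled by rescaling.

\begin{thm}\label{thm:main}
Under Assumption \ref{assn} there is a protocol with $\Ot(n+d^2)$ bits per worker and $\Ot(d)$ rounds whose output satisfies, with probability at least $0.9$,
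\[
L(\widehat\beta)\le\min_\beta L(\beta)+\varepsilon .
\]
In particular $\nrm{\widehat\beta-\beta^*}^2\le\varepsilon/\lambda$, where $\beta^*$ minimizes $L$.
\end{thm}

Theorem \ref{thm:main} rests on the following result, which allows any convex penalty and any additive sharing of the matrix.

\begin{thm}\label{thm:core}
In problem \eqref{eq:red}, let each $\ell_i$ be convex and $1$-Lipschitz. Let $M\ge\max\{10,n,d,K,1/\varepsilon,\sum_k\nrm{A_k}\}$, and let the subgradients of $\psi$ on $B$ have norm at most $M$. There is a protocol with $\Ot(n+d^2)$ bits per worker and $\Ot(d)$ rounds after which all workers hold the same $\widehat x\in B$, and $F(\widehat x)\le\min_BF+\varepsilon$ with probability at least $1-1/M$. It accesses $A$ only through measurements.
\end{thm}

Taking $\ell_i(z)=\max\{z-b_i,0\}$ and $\psi=0$ gives linear programming: if $Ax\le b$ has a solution in $B$, the protocol finds a point with total violation at most $\varepsilon$. Taking for $A_k$ the block $X_k$, rescaled and padded with zero columns, covers the lasso and other convex penalties with $d=p$. In each case $\Ot(n+d^2)$ adaptive linear measurements replace a matrix with $nd$ entries.

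Two standard reductions show that the term $n$ and the use of interaction are both necessary.

\begin{prop}\label{prop:lower}
Let $K=2$, $\lambda=1/(2n)$ and $\varepsilon=n^{-14}$, with Huber losses. Consider any protocol that finds an $\varepsilon$-minimizer of \eqref{eq:main} with probability $0.9$ whenever $X$ has rank at most $d$ and entries in $[0,1]$.
\begin{enumerate}
\item[(a)] If $d\ge2$, it exchanges $\Omega(n)$ bits.
\item[(b)] If $3\le d\le n/2$ and it has one round, it exchanges $\Omega(nd)$ bits.
\end{enumerate}
\end{prop}

Hence, for $2\le d\le\sqrt n$ and this accuracy, the communication complexity of \eqref{eq:main} over all convex Lipschitz losses is $\widetilde\Theta(n)$ bits per worker.

\section{Discussion}

With interaction, the choice of convex loss no longer affects the best known communication bound for feature-distributed regression, apart from logarithmic factors. The workers need only as many bits as a polylogarithmic number of $n$-vectors and $d\times d$ matrices would occupy.

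The result has three limitations. First, we have not proved that the term $d^2$ is necessary when $d>\sqrt n$. The $\Omega(d^2)$ bound of \cite{llw} concerns relative error, which requires consistent systems to be solved exactly, so it does not apply here. Second, the protocol uses $\Ot(d)$ rounds, and we do not know the fewest rounds compatible with $\Ot(n+d^2)$ bits. Third, we have not optimized the logarithmic factors, analysed approximate computation of the means, or run experiments. Our theorems concern communication and make no claim about running time.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{SI.\arabic{section}}
\noindent{\Large\bf Supplementary Information}

\section{Proofs of main results}

\paragraph{Proof roadmap.}
Lemma \ref{lem:cone} bounds the true gain at any point by its predicted gain minus an $\ell_1$ term. Lemma \ref{lem:cut} deduces that each cut lowers a relative entropy by a constant on average. Lemma \ref{lem:move} charges the cost of a move to the decrease of $f$, and Lemma \ref{lem:track} shows that the stored values stay accurate. These four lemmas give Theorem \ref{thm:core}, from which we derive Theorem \ref{thm:main}. Facts about log-concave densities, smoothing and sketches are in \S\ref{sec:support}.

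\subsection{The reduced problem}

All stored and measured fitted values lie in $[-3M/2,3M/2]$. On this interval $|\phi_i'|$, $\phi_i''$ and $r_i^{\pm1}$ are at most $M^{O(1)}$, by Lemma \ref{lem:smooth}(d). We can therefore fix the precision $\xi=M^{-O(1)}$ so that:
\begin{itemize}
\item $\gamma$, $\widehat N$, the functions $g$ and $Y$ on $B$, and $D_t$ on $[0,1]$ are within $0.01$ of the values that exact measurements would give;
\item $\xi\le\delta r_i/2$, and $|\phi_i'(a_i^\top x)-\alpha_i|\le 0.01/(2nM)$ just after row $i$ is refreshed.
\end{itemize}
Call the state \emph{accurate} if
\begin{equation}\label{eq:inv}
|a_i^\top x-\bar z_i|\le\delta r_i\qquad\text{for all }i .
\end{equation}
Call a sketch \emph{correct} if it has the property promised in Lemma \ref{lem:sketch}. If the sketch in Step 5 is correct and $\gamma>n/4$, then $\gamma>1$ and
\begin{equation}\label{eq:test}
\nrm{y(\mu)}_1\le\kappa\gamma\ \text{ if we move},\qquad \nrm{y(\mu)}_1\ge\kappa\gamma/7\ \text{ if we cut}.
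\end{equation}

\begin{lem}\label{lem:cone}
In an accurate state, every $v\in B$ satisfies
\[
f(x)-f(v)\le\Gamma(v)-\tfrac12\nrm{y(v)}_1+\tfrac n4 .
\]
\end{lem}
\begin{proof}
We have $|a_i^\top v-\bar z_i|/r_i\ge|y_i(v)|-\delta$. Parts (b) and (c) of Lemma \ref{lem:smooth} therefore give
\begin{align*}
\phi_i(a_i^\top v)&\ge\phi_i(\bar z_i)+\alpha_i(a_i^\top v-\bar z_i)+\tfrac12(|y_i(v)|-\delta)-\tfrac15,\\
\phi_i(a_i^\top x)&\le\phi_i(\bar z_i)+\alpha_i(a_i^\top x-\bar z_i)+\tfrac32\delta^2 .
\end{align*}
Subtract, sum over $i$, and use $\frac15+\frac\delta2+\frac32\delta^2\le\frac14$.
\end{proof}

Fix a phase, and let $x_\theta$ minimize $f$ on $B$, with value $f^*$. By Lemma \ref{lem:smooth}(a),
\begin{equation}\label{eq:approx}
|f-\theta F|\le5n\log M\quad\text{on }B .
\end{equation}
On $B$ the function $F$ varies by at most $2(nM+M)\le M^3$, so $f$ varies by at most $M^8$. By convexity, $f\le f^*+1$ on the ball
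\[
S=(1-M^{-8})x_\theta+M^{-8}B .
\]
Let $\Phi\ge0$ be the relative entropy of the uniform distribution on $S$ with respect to $\pi$. At the start of the phase, $\Phi=8d\log M$. Call the phase \emph{finished} once $f(x)\le f^*+2n$.

\begin{lem}[Cuts]\label{lem:cut}
Suppose that a cut is made in an accurate state, after a correct test, in an unfinished phase, and that $\Phi<\infty$. Then the phase does not end early at this cut, and the new value $\Phi'$ satisfies $\E_u\Phi'\le\Phi-1/20$.
\end{lem}
\begin{proof}
\emph{Points of $S$ lose nothing on average.} For $v\in S$ we have $f(x)-f(v)\ge n$. Lemma \ref{lem:cone} gives $\Gamma(v)\ge\frac12\nrm{y(v)}_1+\frac{3n}4$. Since $\Gamma$ is concave, $g\ge\Gamma-n/4-0.01$ on $B$. Hence
\[
g(v)\ge\tfrac12\big(\nrm{y(v)}_1+1\big)>0\qquad(v\in S).
\]
It follows that $\bar s>0$, since otherwise $g$ would be a nonpositive constant. Also $q>0$ on $S$, so $\int q\,d\pi>0$. By Lemma \ref{lem:sketch}(a),
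\[
\E_u|Y(v)|\le(1+\log(10n))\nrm{y(v)}_1+0.01\le\kappa_0\,g(v)\qquad(v\in S).
\]
Neither $g$ nor $\bar s$ depends on $u$, so $\E_u\log q(v)\ge0$ for all $v\in S$.

\emph{The total mass falls.} Under $\pi$, let $Z=(g-g(\mu))/s$, with $Z=0$ if $s=0$. Then $g/\bar s\le1+|Z|$, and
\[
q\le q_0+\big(e^{(1+|Z|)/100}-1\big),\qquad\text{where }q_0=\mathbf 1\{g\ge0\}\,e^{-|Y|/(100\kappa_0\bar s)}\le1 .
\]
By the tail bound in Lemma \ref{lem:lc}, the bracket has mean at most $e^{0.02}/0.99-1<0.04$. We bound the mean of $q_0$ in two cases.

If $g(\mu)\le s/10$, then $s>0$. Lemma \ref{lem:lc} gives $\pi(g<0)\ge\Prob(Z<-0.1)\ge1/e-0.1$. So $\int q_0\,d\pi\le0.74$.

If $g(\mu)>s/10$, then $\gamma>n/4$ and $\bar s\le11\gamma$. By \eqref{eq:test} and Lemma \ref{lem:sketch}(a), we have $|Y(\mu)|\ge\kappa\gamma/8$ with probability at least $0.43$. Since $Y$ is affine, Lemma \ref{lem:lc} shows that $|Y|\ge|Y(\mu)|$ on a set of $\pi$-measure at least $1/e$. When both inequalities hold, $|Y|/(100\kappa_0\bar s)\ge\kappa/(8800\kappa_0)\ge1$. Therefore
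\[
\E_u\int q_0\,d\pi\le1-0.43\,e^{-1}(1-e^{-1})<0.91 .
\]

In both cases $\E_u\int q\,d\pi\le0.95$. Now
\[
\Phi'-\Phi=\log\int q\,d\pi-\frac1{\mathrm{vol}(S)}\int_S\log q(v)\,dv .
\]
By Jensen's inequality its expectation is at most $\log0.95<-1/20$.
\end{proof}

\begin{lem}[Moves]\label{lem:move}
Suppose that a move starts in an accurate state, and that the sketches in the test and in the search for $\tau$ are correct.
\begin{enumerate}
\item[(a)] The value of $f$ decreases by at least $0.4\tau\gamma$.
\item[(b)] The move takes $O(\log M)$ rounds and, on average over $V$, $\Ot(1+\tau\gamma)$ measurements.
\item[(c)] If the new state is accurate, the next test returns $\gamma'\le0.6\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $i\notin I_t$ and $\tau'\le t$. Then $t|y_i|<\delta$, so $|a_i^\top(x+\tau'h)-\bar z_i|\le2\delta r_i$. By Lemma \ref{lem:smooth}(c), the $i$th term of $D(\tau')$ has size at most $3\delta|y_i|$. By \eqref{eq:test} these bounds sum to at most $3\delta\kappa\gamma=0.03\gamma$. Including the rounding error,
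\[
|D_t(\tau')-D(\tau')|\le0.04\gamma\qquad(0\le\tau'\le t).
\]
At $t_0$ the termwise bound applies to every row, so $D_{t_0}(t_0)\le0.07\gamma$ and the search continues past $t_0$. The final $t$ thus has a predecessor at which the search did not stop, which gives $D(t/2)\le0.54\gamma$. If $\tau>t/2$, then $D_t(\tau)\le\gamma/2$ by continuity. In all cases,
\begin{equation}\label{eq:D}
D(\tau)\le0.54\gamma,\qquad\text{and either }\tau=1\text{ or }D(\tau)\ge0.46\gamma .
\end{equation}

(a) Convexity of the $\phi_i$ and of $\psi$ gives
\[
f(x+\tau h)-f(x)\le\tau\big(D(\tau)-\Gamma(\mu)\big)\le\tau(0.54-0.99)\gamma .
\]

(b) Since $\gamma\le M^{O(1)}$, the search tries $O(\log M)$ values of $t$. Each is at most $2\tau$ and costs $\Ot(1+t\kappa\gamma/\delta)$ measurements. The refresh costs $\Ot(\min\{n,a/V\})$, where $a=1+\omega\tau\kappa\gamma$. Finally, $\E\min\{n,a/V\}\le a(1+\log n)$, and $\kappa$, $1/\delta$ and $\omega$ are $\Ot(1)$.

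(c) A move does not change $\mu$. Use primes for the new state. Since $\mu-x'=(1-\tau)h$ and $\psi$ is convex,
\[
\Gamma'(\mu)\le(1-\tau)\Big[\Gamma(\mu)-D(\tau)+\sum_i\big(\phi_i'(a_i^\top x')-\alpha_i'\big)a_i^\top h\Big].
\]
The refreshed rows contribute at most $0.01$ to the sum. Every other row keeps its $r_i$, so by accuracy of the new state it contributes at most $3\delta|y_i|$. If $\tau=1$, then $\Gamma'(\mu)=0$. Otherwise \eqref{eq:D} bounds the bracket by $(1.01-0.46+0.04)\gamma=0.59\gamma$. Rounding adds at most $0.01\gamma$.
\end{proof}

For move number $j$, let $e_{ij}=\tau|y_i|$ be the scaled displacement of row $i$. The row is \emph{called} at this move if $V\le\omega e_{ij}$. It is \emph{missed} if there is a run of consecutive moves in which it is never called and $\sum_je_{ij}\ge\delta/2$.

\begin{lem}[Tracking]\label{lem:track}
The probability that some row is missed during the first $J$ moves is at most $nJe^{-\omega\delta/2}$. As long as all sketches are correct and no row is missed, the state is accurate at every test.
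\end{lem}
\begin{proof}
The number $e_{ij}$ is determined before the corresponding $V$ is drawn. So the conditional probability that row $i$ is not called is at most $e^{-\omega e_{ij}}$. For fixed $i$ and $j_0$, the process
\[
\prod_{j=j_0}^{j_1}\mathbf 1\{i\text{ is not called at move }j\}\,e^{\omega e_{ij}},\qquad j_1\ge j_0,
\]
is therefore a nonnegative supermartingale with mean at most $1$. By the maximal inequality, it reaches $e^{\omega\delta/2}$ with probability at most $e^{-\omega\delta/2}$. Summing over $i$ and $j_0$ proves the first claim.

A called row has $|y_i|\ge V/(\omega\tau)$, so a correct sketch refreshes it. Hence no row has been called since its last refresh. During that time $r_i$ has not changed. If the row is not missed, $|a_i^\top x-\bar z_i|\le\xi+\delta r_i/2\le\delta r_i$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:core}.}
A \emph{failure} is an incorrect sketch, a missed row, or a phase that ends unfinished. We follow Algorithm \ref{alg} up to its first failure.

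There are $O(\log M)$ phases, each with at most $T$ cuts. A move requires $1<\gamma\le M^{O(1)}$. By Lemma \ref{lem:move}(c), only $O(\log M)$ moves can occur in a row. The numbers of moves, sketches and rounds are therefore $\Ot(d)$. By Lemmas \ref{lem:track} and \ref{lem:sketch}, the first two kinds of failure have total probability at most $0.1$.

Call a cut \emph{live} if it is made before any failure and while its phase is unfinished. This is determined before $u$ is drawn. Since $\Phi\ge0$, summing Lemma \ref{lem:cut} over the cuts of a phase shows that the expected number of live cuts is at most $20\cdot8d\log M$. The same lemma shows that an unfinished phase cannot end early. By Lemma \ref{lem:move}(a), a finished phase stays finished. Hence a phase can end unfinished only after $T$ live cuts. By Markov's inequality this has probability at most $160/(C\log M)$. The sum over the phases is at most $0.1$.

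By \eqref{eq:approx}, a finished phase ends with
\begin{equation}\label{eq:end}
\theta\big(F(x)-\min_BF\big)\le2n+10n\log M .
\end{equation}
In the last phase $\theta\ge M^4$, so $F(x)-\min_BF\le1/(2M)\le\varepsilon/2$.

It remains to count measurements. By \eqref{eq:approx} and \eqref{eq:end}, each phase after the first starts with $f(x)-f^*\le4n+30n\log M$. So does the first, because there $\theta F$ varies by at most $1$. Lemma \ref{lem:move}(a) now gives $\sum\tau\gamma=O(n\log M)$, where the sum is over the moves of a phase. By Lemma \ref{lem:move}(b), all moves before the first failure use $\Ot(n+d)$ measurements in expectation. Step 3 uses $\Ot(n)$ in total, the tests use $\Ot(d)$, and the cuts use $\Ot(d^2)$.

Abort the run, returning the current $x$, if it would exceed ten times this expected cost or the above bound on rounds. The resulting protocol always uses $\Ot(n+d^2)$ bits per worker. It returns an $\varepsilon/2$-minimizer with probability at least $0.7$. Run it $O(\log M)$ times independently. Evaluate $F$ at each output to within $\varepsilon/4$, using $n$ measurements, and keep the best. \hfill$\square$

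\subsection{The ridge penalty}

\paragraph{Proof of Theorem \ref{thm:main}.}
If $H=1/\varepsilon$, replace $\ell_i$ by its Moreau envelope $z\mapsto\min_w\{\ell_i(w)+(z-w)^2/(2\varepsilon)\}$. The envelope is convex and $1$-Lipschitz, has an $H$-Lipschitz derivative, and lies between $\ell_i-\varepsilon/2$ and $\ell_i$. We may thus assume that the losses have $H$-Lipschitz derivatives. Put
\[
\bar L=nL,\qquad\bar\lambda=n\lambda,\qquad t=\bar\lambda/H,\qquad\Delta(\beta)=\bar L(\beta)-\min\bar L .
\]
It suffices to reach $\Delta\le\varepsilon/2$. Strong convexity gives $\Delta(\beta)\le\nrm{\nabla\bar L(\beta)}^2/(4\bar\lambda)$, so $\Delta(0)\le M^3$. It also shows that $\Delta(\beta)\le M^{O(1)}$ implies $\nrm\beta\le M^{O(1)}$.

\emph{The projection.} Let $U=X(X^\top X+tI)^{-1/2}$. Then $\nrm U\le1$, and $\mathrm{tr}(U^\top U)\le d$ by (A2). The matrix $U^\top\Omega\Omega^\top U$ is the sample covariance of $m$ independent $\mathcal N(0,U^\top U)$ vectors. Take $m=\lceil Cd\rceil$. By Lemma \ref{lem:cov} and Markov's inequality, with probability at least $0.98$ we have $U^\top\Omega\Omega^\top U\succeq U^\top U-I/2$ and $\nrm\Omega^2\le100n$. We condition on this event. Conjugating by $(X^\top X+tI)^{1/2}$ gives
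\begin{equation}\label{eq:embed}
X^\top X\preceq2QQ^\top+tI .
\end{equation}

We show that steps (i) and (ii) take any $\beta$ with $\Delta(\beta)\le M^3$ to a point $\beta^+$ with
\begin{equation}\label{eq:contract}
\Delta(\beta^+)\le\Delta(\beta)/3+\varepsilon/4 .
\end{equation}
Throughout, worker $k$ stores only its own block of $\beta$.

\emph{Step (i).} For small $\zeta,\eta\in(0,1)$, to be chosen below, let
\[
G(c)=\bar L(\beta+Qc)+\zeta\nrm c^2,\qquad c\in\R^m .
\]
Its minimizer has norm at most $\varrho=(M^3/\zeta)^{1/2}$. Up to an additive constant, $G(\varrho x)$ has the form \eqref{eq:red}, with losses $\ell_i((X\beta)_i+\cdot\,)$, shares $A_k=\varrho X_kQ_k$, and
\[
\psi(x)=2\bar\lambda\varrho\,(X\beta)^\top\Omega x+\varrho^2x^\top(\bar\lambda Q^\top Q+\zeta I)x .
\]
The workers obtain $X\beta=\sum_kX_k\beta_k$ and $Q^\top Q=\sum_kQ_k^\top Q_k$ by summing $n+m^2$ numbers. They round finely enough that $\psi$ stays convex and the objective changes by at most $\eta$ on $B$. Theorem \ref{thm:core} then gives $c$ with $\nrm c\le\varrho$ and $G(c)\le\min G+3\eta$.

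Let $\beta'=\beta+Qc$ and $b=\nabla\bar L(\beta')$. Comparing with $G(0)$ gives $\Delta(\beta')\le\Delta(\beta)+3\eta$. The gradient of $G$ has a Lipschitz constant $C_G\le M^{O(1)}$, uniformly in $\zeta\le1$. Hence $\nrm{\nabla G(c)}^2\le6C_G\eta$. Since $\nabla G(c)=Q^\top b+2\zeta c$,
\begin{equation}\label{eq:small}
\nrm{Q^\top b}\le(6C_G\eta)^{1/2}+2(\zeta M^3)^{1/2}.
\end{equation}

\emph{Step (ii).} Let $\beta^+=\beta'-b/(3\bar\lambda)$. By smoothness of the losses and \eqref{eq:embed},
\begin{align*}
\bar L(\beta^+)&\le\bar L(\beta')-\frac{\nrm b^2}{3\bar\lambda}+\frac1{9\bar\lambda^2}\Big(\frac H2\nrm{Xb}^2+\bar\lambda\nrm b^2\Big)\\
&\le\bar L(\beta')-\frac{\nrm b^2}{6\bar\lambda}+\frac{H\nrm{Q^\top b}^2}{9\bar\lambda^2}.
\end{align*}
Using $\nrm b^2\ge4\bar\lambda\Delta(\beta')$, we get
\[
\Delta(\beta^+)\le\frac{\Delta(\beta)}3+\eta+\frac{H\nrm{Q^\top b}^2}{9\bar\lambda^2}.
\]
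By \eqref{eq:small}, we can choose $\zeta,\eta=M^{-O(1)}$ so that the last two terms sum to at most $\varepsilon/8$. Each worker computes its block of $b$ from $X\beta'$, which costs $n$ more numbers. Rounding these to precision $M^{-O(1)}$ changes $\bar L(\beta^+)$ by at most $\varepsilon/8$. This proves \eqref{eq:contract}.

After $O(\log M)$ repetitions, $\Delta\le\varepsilon/2$. Every call to Theorem \ref{thm:core} has dimension $O(d)$ and parameters bounded by a fixed power of $M$. Using a large enough power in place of $M$, all calls succeed with probability at least $0.99$. The total cost is $\Ot(n+d^2)$ bits and $\Ot(d)$ rounds. The bound on the coefficients follows from strong convexity. \hfill$\square$

\subsection{Lower bounds}

\paragraph{Proof of Proposition \ref{prop:lower}.}
Let $e_1,\dots,e_n$ be the standard basis. Take the response $e_1$ and the Huber loss with threshold $1$. The minimizer of $\frac12\nrm{e_1-X\beta}^2+\frac12\nrm\beta^2$ has all residuals in $[-1,1]$, by comparison with $\beta=0$. It therefore also minimizes $L$. An $\varepsilon$-minimizer lies within $(2n\varepsilon)^{1/2}=o(n^{-6})$ of it. We may assume that $n$ is large.

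(a) Given $a,b\in\{0,1\}^{n-1}$, let the workers hold the columns $(1,a)$ and $(0,b)$. The second coefficient is $-a^\top b/\det(X^\top X+I)$, and the determinant is at most $2n^2$. Worker 2 thus learns whether $a^\top b=0$. This is set disjointness, which requires $\Omega(n)$ bits \cite{ks}.

(b) Let $m=d-2$, and give worker 2 a matrix $Z\in\{0,1\}^{(n-1-m)\times m}$. It forms $X_2$ by stacking a zero row, $I_m$ and $Z$, and multiplying by $n^{-3}$. Put $P=X_2X_2^\top$ and $W=(I+P)^{-1}$. Each entry of $Z$ equals $n^6P_{ij}$ for a known pair of distinct indices $i,j>1$. To learn this entry, worker 1 takes $X_1=[e_1+e_j,\ e_i]$.

Eliminating $\beta_2$ gives $(I+X_1^\top WX_1)\beta_1=X_1^\top We_1=(1,0)^\top$, since $We_1=e_1$. The matrix on the left has determinant in $[1,6]$ and off-diagonal entry $W_{ij}$. From $W=I-P+P^2W$ and $\nrm P\le n^{-4}$ we get $|W_{ij}+P_{ij}|\le n^{-8}$. So the second coordinate of $\beta_1$ has size at most $n^{-8}$ if the entry is $0$, and at least $n^{-6}/7$ if it is $1$.

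Worker 1 therefore recovers any chosen entry of $Z$ from a single message that does not depend on the choice. This is the index problem on $(n-1-m)m$ bits. Its one-way randomized complexity is linear in the number of bits \cite{knr}, which is $\Omega(nd)$. \hfill$\square$

\section{Supporting results}\label{sec:support}

We quote two published results, and use the fact that affine images of log-concave distributions are log-concave.

\begin{lem}[\cite{lv} and, for the last bound, \cite{be}]\label{lem:lc}
Let $Z$ be a log-concave real random variable with mean $0$ and variance $1$. Then its density is at most $1$, $\Prob(Z\ge0)\ge1/e$, $\Prob(|Z|>t)\le e^{1-t}$ for $t\ge0$, and $|\E Z^3|\le2$.
\end{lem}

\begin{lem}[\cite{kl}]\label{lem:cov}
Let $\widehat\Sigma=m^{-1}\sum_{j=1}^mg_jg_j^\top$, where the $g_j$ are independent $\mathcal N(0,\Sigma)$ vectors. Then
\[
\E\nrm{\widehat\Sigma-\Sigma}\le C\Big(\sqrt{\nrm\Sigma\,\mathrm{tr}(\Sigma)/m}+\mathrm{tr}(\Sigma)/m\Big).
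\]
\end{lem}

The remaining two lemmas are standard in substance. We prove them in the form used above.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\ell$ be convex and $1$-Lipschitz, let $0<\theta\le2M^4$, and define $\phi$ and $r$ by \eqref{eq:phi}. For $z,w\in(-3M,3M)$ write $\rho=|w-z|/r(z)$.
\begin{enumerate}
\item[(a)] $|\phi-\theta\ell|\le5\log M$ on $[-2M,2M]$.
\item[(b)] $\phi(w)\ge\phi(z)+\phi'(z)(w-z)+\rho/2-1/5$.
\item[(c)] If $\rho\le1/3$, then $|\phi'(w)-\phi'(z)|\le3\rho/(2r(z))$.
\item[(d)] On $[-3M/2,3M/2]$, the functions $|\phi'|$, $r$ and $1/r$ are at most $M^{O(1)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Lambda(a)$ be the logarithm of the integral in \eqref{eq:phi}. Its first three derivatives are the mean, variance and third central moment of a log-concave density on $[-3M,3M]$. The map $\Lambda'$ is a bijection from $\R$ onto $(-3M,3M)$, with inverse $\phi'$. With $a=\phi'(z)$,
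\[
r(z)=\Lambda''(a)^{1/2}\le3M,\qquad r'(z)=\frac{\Lambda'''(a)}{2\Lambda''(a)^{3/2}} .
\]
By Lemma \ref{lem:lc}, $r$ is $1$-Lipschitz.

Integrating $\phi''(z\pm s)\ge(r(z)+s)^{-2}$ twice shows that $\phi(w)$ exceeds the tangent at $z$ by at least $\rho-\log(1+\rho)\ge\rho/2-1/5$. This is (b). Integrating $\phi''(z\pm s)\le(r(z)-s)^{-2}$ once gives the bound $\rho/((1-\rho)r(z))$, and hence (c).

For (a), take $a=\theta\ell'(z)$ for a subgradient $\ell'(z)$. The integrand is then largest at $z$, so $\phi(z)\ge\theta\ell(z)-\log(6M)$. For the upper bound, restrict the integral to $[z-h,z+h]$ with $h=1/(1+\theta)$. Jensen's inequality gives $\Lambda(a)\ge az-\theta\ell(z)-1+\log(2h)$ for every $a$. Thus $\phi(z)\le\theta\ell(z)+1-\log(2h)\le\theta\ell(z)+5\log M$.

For (d), convexity and (a) give $|\phi'|\le\theta+20\log(M)/M$ on $[-3M/2,3M/2]$. Parts (a) and (b) with $w=z+1$ then bound $1/r(z)$.
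\end{proof}

\begin{lem}[Sketches, after \cite{indyk,cm}]\label{lem:sketch}
Let $y\in\R^n$, and let $c$ be any constant.
\begin{enumerate}
\item[(a)] A truncated Cauchy vector $u$ satisfies
\[
\E|u^\top y|\le(1+\log(10n))\nrm y_1,\qquad\Prob\big(|u^\top y|\ge\nrm y_1\big)\ge0.43 .
\]
With probability at least $1-M^{-c}$, the median of $O(\log M)$ independent copies of $|u^\top y|$ lies in $[\nrm y_1/2,\,2\nrm y_1]$.
\item[(b)] Let $N\ge\max\{1,\nrm y_1\}$ and $b>0$. There is a routine $\textsc{Heavy}(y,N,b)$ which measures $O(\min\{n,1+N/b\}\log M)$ linear functions of $y$ in one round, each to within $1/(12n)$. It returns a set of size $O(\min\{n,N/b\})$. With probability at least $1-M^{-c}$, this set contains every $i$ with $|y_i|\ge b$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Before truncation, $u^\top y=\nrm y_1Z$ for a standard Cauchy variable $Z$. Afterwards, $|u^\top y|\le\nrm y_1\min\{|Z|,10n\}$. Since $\Prob(|Z|>t)\le0.64/t$, this gives the bound on the mean. It also shows that truncation occurs with probability at most $0.064$. We have $\Prob(|Z|\ge1)=1/2$ and $\Prob(|Z|<1/2)=\Prob(|Z|>2)<0.3$. The other two claims follow, the last by Hoeffding's inequality.

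(b) If $N/b\ge n$, return all indices. Otherwise $b>1/n$. Assign the indices independently and uniformly to $\lceil16N/b\rceil$ buckets, and measure the sum of $y$ over each bucket. The other entries in the bucket of $i$ have expected $\ell_1$ mass at most $b/16$. So with probability at least $3/4$, the measured sum is within $b/4+1/(12n)\le b/3$ of $y_i$. Repeat $O(\log M)$ times and take medians. With probability at least $1-M^{-c}$, all $n$ estimates are within $b/3$ of the truth.

Return the indices whose estimate has size at least $b/2$, or the empty set if there are more than $6N/b$ of them. On the event above, these indices include all those with $|y_i|\ge b$. Each of them has $|y_i|\ge b/6$, so there are at most $6N/b$.
\end{proof}

\end{document}
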